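\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathcal N}
\newcommand{\Adj}{\mathbf A}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\OP}{O_{\PP}(1)}
\DeclareMathOperator{\nz}{nz}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Po}{Po}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title{Sparsest null bases of sparse random graphs\\ and their phase transition at average degree $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Finding a basis with the fewest nonzeros for the null space of a matrix is NP-hard. Jaume, Molina, Pastine, and Safe solved this problem for adjacency matrices of forests. We solve it, with high probability, for the random graph $G(n,c/n)$ for every fixed $c\neq e$. For such $c$, a sparsest null basis has $(\sigma(c)+o(1))n$ nonzeros, each of its vectors has $O(\log n)$ nonzeros, and one can be found in time $O(n\omega(n))$ for any function $\omega(n)\to\infty$. At $c=e$ every null basis has a superlinear number of nonzeros, and the limiting density of vectors with more than $t$ nonzeros in a sparsest basis is asymptotic to $\frac{2}{3e}(\pi/\log t)^8$ as $t\to\infty$. Moreover, $\log\sigma(c)$ is asymptotic to an explicit multiple of $|c-e|^{-1/4}$ on each side of $e$, and the two constants differ by a factor $\sqrt2$.
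\end{abstract}

\section{Introduction}

A basis of the null space of a matrix is \emph{sparsest} if its total number of nonzeros is minimum. Computing one is the \textsc{Null Space Problem}, which is NP-hard~\cite{CP} and hard to approximate~\cite{GN}. A \emph{null basis} of a graph $G$ is a basis of the real null space $\N(G)$ of its adjacency matrix, and we write $\nz(G)$ for the number of nonzeros in a sparsest one. Every forest has a null basis with entries in $\{-1,0,1\}$~\cite{AAGK,SS}. Jaume, Molina, Pastine, and Safe~\cite{JMPS} showed that a forest has a sparsest null basis of this kind, and found it in optimal time by a recursion that alternates sums and minima.

It is natural to ask how much of this survives in a typical sparse graph, such as the Erd\H{o}s--R\'enyi graph $G(n,c/n)$. The dimension of its null space is well understood. Bauer and Golinelli~\cite{BG} obtained a lower bound from the leaf removal process of Karp and Sipser~\cite{KS}. Bordenave, Lelarge, and Salez~\cite{BLS} proved that it is asymptotically sharp for all $c$, and Glasgow, Kwan, Sah, and Sawhney~\cite{GKSS} found the exact dimension for $c\neq e$. The spectrum near zero changes at $c=e$~\cite{CS}. It is implicit in these works that all but a small fraction of the null space is spanned by vectors of bounded support. This gives no linear bound on $\nz(G)$, since the remaining vectors may carry almost all the nonzeros.

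Our main result (Theorem~\ref{thm:main}) is that, for $G=G(n,c/n)$ with $c>0$ fixed, $\nz(G)/n$ converges in probability to a limit $\sigma(c)$ which is finite if and only if $c\neq e$, and that
\[
 \log\sigma(c)\sim\frac{\alpha}{(1-c/e)^{1/4}}\quad(c\uparrow e),\qquad
 \log\sigma(c)\sim\frac{\alpha/\sqrt2}{(c/e-1)^{1/4}}\quad(c\downarrow e),\qquad
 \alpha=\frac{\sqrt\pi\,\Gamma(1/4)^2}{2\cdot24^{1/4}}\approx5.263.
\]
Thus $\sigma$ diverges faster than every power of $1/|c-e|$. At $c=e$, the limiting density of the vectors with more than $t$ nonzeros in a sparsest basis decays only as $(\log t)^{-8}$. For each fixed $c\neq e$, we also show that the \textsc{Null Space Problem} can be solved exactly with high probability, in time exceeding $n$ by an arbitrarily slowly growing factor (Theorem~\ref{thm:off}). In this case each vector of a sparsest basis has $O(\log n)$ nonzeros, and the entries can be taken in $\{-1,0,1\}$ except in a number of vectors that is bounded in probability. At $c=e$ we obtain neither an efficient algorithm nor the order of $\nz(G)$.

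Bauer and Golinelli~\cite{BG} predicted that null vectors delocalize for $1.421\ldots<c<3.154\ldots$, the range in which the union of their overlapping supports percolates. Our results show that, for bases that need not be orthogonal, the average support is bounded throughout this range except at $c=e$.

Several ideas come from earlier work. Our vectors extend those of~\cite{JMPS} to graphs with cycles. The sum--min recursion on random trees was studied in statistical physics, under the name of minimal rearrangements, by Montanari and Semerjian~\cite{MS,Sem}. First-moment bounds for null vectors of the graph left by leaf removal appear in~\cite{GKSS}, whose rank theorem we use. Our comparison argument near $e$, and the role of $\pi^2/6$ in it, are modeled on the analysis of the min-plus binary tree by Auffinger and Cable~\cite{AC}; see also~\cite{CDDS}. Inverse-square logarithmic decay and elliptic integrals were derived, non-rigorously, at cusp singularities of the mode-coupling theory of glasses~\cite{GS}. The link to sparsest bases is an exact identity (Lemma~\ref{lem:flux}), obtained by refining the dimension count of~\cite{JMPS} according to the number of nonzeros.

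Section~\ref{sec:prel} collects notation and the results that we quote. In Section~\ref{sec:any}, we construct sparse null vectors in an arbitrary graph, and in Section~\ref{sec:count} we count them in $G(n,c/n)$. Section~\ref{sec:off} treats the case $c\neq e$ and gives the algorithm. In Section~\ref{sec:crit}, we analyze the transition and prove the main result.

\section{Preliminaries}\label{sec:prel}

Graphs are simple. We write $N(v)$ for the neighborhood of $v$, $\Adj$ for the adjacency matrix, and $\mathbf e_v$ for the unit vector at $v$. The number of nonzeros of a vector $z$ is $\|z\|_0$. A \emph{circuit} is a nonzero null vector with inclusion-minimal support. Each null vector is a combination of circuits supported within its own support.

Let $\N_t(G)$ be the span of the null vectors with at most $t$ nonzeros, and put $d_t=\dim\N_t(G)$ and $d=\dim\N(G)$. A null basis has at most $d_t$ vectors with at most $t$ nonzeros, and the greedy basis of~\cite{CP} attains this bound for all $t$. Hence a null basis is sparsest if and only if it attains the bound for all $t$, and
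\begin{equation}\label{eq:nz}
 \nz(G)=\sum_{t=0}^\infty(d-d_t).
\end{equation}

In statements about $G(n,c/n)$, $c$ is fixed and $n\to\infty$. An event holds \emph{whp} if its probability tends to $1$, and $\OP$ denotes a quantity that is bounded in probability. Let $Z_\ell$ be the set of vertices within distance $\ell$ of a cycle of length at most $\ell$. We use the following standard facts, in which $\ell$ is fixed (see~\cite{vdH,JLR}). The expectation of $|Z_\ell|$ is $O(1)$, and the expected total size of the balls of radius $\ell$ is $O(n)$. Whp the maximum degree is at most $\log n$ and the cycles of length at most $\ell$ are pairwise disjoint. The empirical distribution of the balls of radius $\ell$ converges in probability to the law of the ball around the root of a Galton--Watson tree with offspring distribution $\Po(c)$.

Let $A=A(c)$ be the smallest positive solution of $x=c\exp(-ce^{-x})$, and let $B=ce^{-A}$, so that $A=ce^{-B}$. For $c\leq e$ the solution is unique and $A=B$, while $A<B$ for $c>e$ (see~\cite{BG}). In the latter case, putting $\lambda=B-A$ gives $A=\lambda/(e^\lambda-1)$ and $B=\lambda/(1-e^{-\lambda})$, so $\log c=1+\lambda^2/24+O(\lambda^4)$. It follows that $A\leq1$ for all $c$, that $AB\leq1$ with equality only at $c=e$, and that, with $\delta=c/e-1$,
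\begin{equation}\label{eq:AB}
 1-A\sim|\delta|/2,\quad 1-AB\sim|\delta|\quad(\delta\uparrow0);\qquad
 1-A\sim\sqrt{6\delta},\quad 1-AB\sim2\delta\quad(\delta\downarrow0).
\end{equation}

\begin{thm}[\cite{BLS}]\label{thm:BLS}
For each $c>0$, $\dim\N(G(n,c/n))/n\to(A+B+AB)/c-1$ in probability.
\end{thm}

\emph{Leaf removal} repeatedly deletes a vertex of degree one together with its neighbor, until no such vertex is left. Each step preserves the dimension of the null space. What remains consists of isolated vertices and a graph of minimum degree at least two, the \emph{core}. An induced cycle of the core is \emph{special} if its length is divisible by $4$ and every second vertex on it has degree two in the core. Assigning $1$ and $-1$ alternately to those vertices gives a null vector of the core, which we call a \emph{cycle vector}. A special cycle that is a component of the core gives two cycle vectors, with disjoint supports; any other gives one.

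\begin{thm}[{\cite[Theorem~1.7(A)]{GKSS}}]\label{thm:GKSS}
If $c\neq e$, then whp the dimension of the null space of the core of $G(n,c/n)$ equals the number of its cycle vectors.
\end{thm}

\section{Finding sparse null vectors in any graph}\label{sec:any}

Let $G$ be a graph. For each ordered pair of adjacent vertices, define $X_{v\to r},Y_{v\to r}\in\{1,2,\ldots,\infty\}$ by
\begin{equation}\label{eq:rec}
 X_{v\to r}=1+\sum_{x\in N(v)-r}Y_{x\to v},\qquad Y_{v\to r}=\min_{x\in N(v)-r}X_{x\to v},
\end{equation}
where an empty minimum is $\infty$. Also put
\[
 w(v)=1+\sum_{x\in N(v)}Y_{x\to v},\qquad m(v)=\min_{x\in N(v)}X_{x\to v}.
\]
The equations determine the values truncated at $t+1$ from the values truncated at $t$. Hence~\eqref{eq:rec} has exactly one solution, also on an infinite locally finite graph. Moreover, $X_{v\to r}$ and $Y_{v\to r}$, truncated at $t+1$, depend only on the tree of non-backtracking walks of length at most $2t$ that start at $v$ and do not begin with the edge $vr$. The same holds for $w(v)$ and $m(v)$, with no edge excluded.

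In the rest of this section $G$ is finite, and we use the following notation.
\begin{itemize}
 \item $K=\{r:m(r)<\infty\}$. For each $r\in K$, we fix $\phi(r)\in N(r)$ with $X_{\phi(r)\to r}=m(r)$.
 \item $P=\{s:N(s)\subseteq K\}$, $S=P-K$, and $U=P-\phi(K)$.
 \item For $s\in P$, $N^*(s)=\{r\in N(s):\phi(r)\neq s\}$ and $\beta(s)=1+\sum_{r\in N^*(s)}m(r)$.
\end{itemize}
The map $\phi$ plays the role of the $\beta$-matchings of~\cite{JMPS}. Notice that $Y_{r\to s}=m(r)$ whenever $r\in K$ and $s\in N(r)-\phi(r)$.

\begin{lem}\label{lem:phi}
\begin{enumerate}[(i)]
 \item The map $\phi$ is an injection from $K$ to $P$. Moreover, $\beta(\phi(r))=m(r)$ for $r\in K$, and $\beta(u)=w(u)$ for $u\in U$.
 \item The values $X_{v\to r}$ and $Y_{v\to r}$ are never both finite.
 \item If $r\in K$ has a neighbor outside $K$, then $\phi(r)\in S$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $s=\phi(r)$ and $r'\in N(s)-r$. Then $m(r')\leq Y_{r'\to s}<X_{s\to r}=m(r)$, so $s\in P$. If $\phi(r')=s$, symmetry would give $m(r)<m(r')$. Thus $\phi$ is injective, and both formulas follow from the observation preceding the lemma.

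(ii) Take a counterexample with the least sum, and choose $x\in N(v)-r$ with $X_{x\to v}=Y_{v\to r}$. Since $Y_{x\to v}<X_{v\to r}$, the pair $(x,v)$ is a counterexample with a smaller sum.

(iii) Let $s=\phi(r)$. By (ii), $Y_{s\to r}=\infty$. If $s\in K$, this forces $X_{r\to s}<\infty$, and hence $N(r)\subseteq K$.
\end{proof}

For $s\in P$, define by induction on $\beta(s)$
\begin{equation}\label{eq:b}
 b_s=\mathbf e_s-\sum_{r\in N^*(s)}b_{\phi(r)}.
\end{equation}

\begin{thm}\label{thm:b}
Each $b_s$ is an integer vector supported in $\phi(K)\cup\{s\}$, and $\|b_s\|_1\leq\beta(s)$. We have $\Adj b_{\phi(r)}=\mathbf e_r$ for $r\in K$ and $\Adj b_u=0$ for $u\in U$. Every null vector vanishes on $K$, and $U\subseteq S$. The vectors $b_u$, $u\in U$, are independent, and every null vector $z$ supported in $P$ equals $\sum_{u\in U}z(u)b_u$.
\end{thm}
\begin{proof}
The first two sentences follow by induction from~\eqref{eq:b}. If $z\in\N(G)$ and $r\in K$, then $z(r)=z^{\mathsf T}\Adj b_{\phi(r)}=0$. For $u\in U$, the vector $b_u$ is $1$ at $u$ and $0$ on $U-u$. This gives independence and $U\cap K=\emptyset$.

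If $z$ is supported in $P$, then $z'=z-\sum_uz(u)b_u$ is a null vector supported in $\phi(K)$. Suppose $z'\neq0$, and choose $r$ with $z'(\phi(r))\neq0$ and $m(r)$ maximum. Any other neighbor of $r$ of the form $\phi(r')$ has $m(r')>m(r)$. Hence $(\Adj z')(r)=z'(\phi(r))\neq0$, a contradiction.
\end{proof}

The recursion also bounds the number of nonzeros from below, as long as no cycle interferes.

\begin{lem}\label{lem:walks}
Let $z\in\N(G)$, $z(s)\neq0$, and $r\in N(s)$. For each integer $k$ with $0\leq k\leq Y_{r\to s}$, there are $k$ distinct non-backtracking walks of length at most $2k$ that begin with the edge $sr$ and end in $\supp z$.
\end{lem}
\begin{proof}
We use induction on $k$. Let $k\geq1$. As $(\Adj z)(r)=0$, some $s'\in N(r)-s$ lies in $\supp z$. Since $k\leq X_{s'\to r}$, we can write $k-1=\sum_{r'\in N(s')-r}k_{r'}$ with $0\leq k_{r'}\leq Y_{r'\to s'}$. Take the walk $s,r,s'$ and, for each $r'$, its $k_{r'}$ extensions given by the induction hypothesis.
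\end{proof}

\begin{cor}\label{cor:circuit}
A circuit with at most $t$ nonzeros lies in the span of $\{b_u:u\in U,\ w(u)\leq t\}$ or is supported in $Z_{4t}$. Consequently,
\[
 0\leq d_t-|\{u\in U:w(u)\leq t\}|\leq|Z_{4t}|.
\]
\end{cor}
\begin{proof}
Let $z$ be such a circuit. If $w\leq t$ on $\supp z$, then $\supp z\subseteq P$ and Theorem~\ref{thm:b} applies. Otherwise, let $v\in\supp z$ have $w(v)>t$. Counting the trivial walk, Lemma~\ref{lem:walks} gives $t+1$ non-backtracking walks of length at most $2t$ from $v$ to $\supp z$. Two of them have the same end, so there is a cycle of length at most $4t$ within distance $2t$ of $v$. By minimality, $\supp z$ is connected under the relation of having a common neighbor. Hence it lies within distance $2t$ of $v$. The lower bound on $d_t$ follows from Theorem~\ref{thm:b}.
\end{proof}

\section{Counting the vectors with few nonzeros}\label{sec:count}

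From now on, $G=G(n,c/n)$. Let $X$ and $Y$ be the values of $w$ and $m$ at the root of the $\Po(c)$ Galton--Watson tree. Then $X=1+\sum_iY_i$ and $Y=\min_iX_i$, where the $(X_i,Y_i)$ are a $\Po(c)$ number of independent copies of $(X,Y)$. For real $t\geq0$, put
\[
 F(t)=c\,\PP(X\leq t),\qquad\text{so that}\qquad\PP(Y>t)=e^{-F(t)}.
\]
We have $F(t)=0$ for $t<1$ and $F(t)\leq c\exp(-ce^{-F(t-1)})$ for $t\geq1$, whence $F(t)<A$. The limit of $F$ solves the equation defining $A$, so $F(t)\to A$. Let $Q(x)=\min\{t:F(t)\geq x\}$ for $0<x<A$. For $0\leq x\leq A$, let
\[
 q(x)=1-cxe^{-x},\qquad
 \Psi(x)=\int_x^Aq(y)\,dy,\qquad
 \Delta(x)=\int_x^Ae^{-y}\bigl(c\exp(-ce^{-y})-y\bigr)\,dy.
\]
The function $q$ decreases from $1$ to $1-AB$. Thus $\Psi$ and $\Delta$ are positive and decreasing on $[0,A)$.

\begin{lem}\label{lem:flux}
For each $c>0$ and $t\geq0$, $(d-d_t)/n$ converges in probability to a constant $\tau(t)=\tau_c(t)$, which satisfies
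\begin{equation}\label{eq:flux}
 c\tau(t)+\Phi_F(t)=\Psi(F(t)),\quad\text{where}\quad
 \Phi_F(t)=\iint_{0<x<y<F(t)}ce^{-y}\,\mathbf 1\{Q(x)+Q(y)>t\}\,dx\,dy.
\end{equation}
Moreover, $\tau(t)\geq\Delta(F(t))$ and, for all $t\geq2$ and $k\geq1$,
\begin{equation}\label{eq:tauup}
 \tau(t)\leq\Delta\bigl(F(t/(2k))\bigr)+\PP(\Po(c)>k).
\end{equation}
\end{lem}
\begin{proof}
Let $m'(r)$ be the second smallest of the values $X_{v\to r}$, $v\in N(r)$, or $\infty$ if there is none. Then $w(\phi(r))=m(r)+m'(r)$ for $r\in K$. Every vertex with finite $w$ lies in $P$, so
\[
 |\{u\in U:w(u)\leq t\}|=|\{v:w(v)\leq t\}|-|\{r:m(r)+m'(r)\leq t\}|.
\]
By local convergence and Corollary~\ref{cor:circuit}, this quantity and $d_t$, divided by $n$, both converge to
\[
 D(t)=\PP(X\leq t)-\PP(X_{(1)}+X_{(2)}\leq t),
\]
where $X_{(1)}\leq X_{(2)}$ are the two smallest $X_i$. The finite $X_i$ are distributed as the images under $Q$ of a Poisson process of rate one on $(0,A)$. Its first two points have density $e^{-y}$ on $0<x<y<A$. Therefore
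\[
 cD(t)=F(t)-\int_0^{F(t)}cye^{-y}\,dy+\Phi_F(t),\qquad cD(\infty)=\int_0^Aq(y)\,dy=A+B+AB-c.
\]
Theorem~\ref{thm:BLS} now gives the convergence and~\eqref{eq:flux}, with $\tau(t)=D(\infty)-D(t)$.

For the inequalities, let $K_t=\{r:m(r)\leq t\}$ and $P_t=\{s:N(s)\subseteq K_t\}$. By Lemma~\ref{lem:phi}(i), $\phi(r)\in P_t$ if and only if $r\in K_t$. Hence $|U\cap P_t|=|P_t|-|K_t|$. Since $m(r)=\min\{X_{s\to r},Y_{r\to s}\}$, a vertex $s$ lies in $P_t$ in exactly two cases: either $Y_{r\to s}\leq t$ for every neighbor $r$, or $X_{s\to r}\leq t<Y_{r\to s}$ for some neighbor $r$, which is then unique. With $x=F(t)$, the limiting probabilities of these cases are $\exp(-ce^{-x})$ and $ce^{-x}\cdot x/c$. Thus
\[
 |U\cap P_t|/n\to\exp(-ce^{-x})+(1+x)e^{-x}-1=D(\infty)-\Delta(x),
\]
where the equality follows by comparing derivatives and values at $A$. If $u\in U$ and $w(u)\leq t$, then $u\in P_t$, so $\tau(t)\geq\Delta(F(t))$. If $u\in U\cap P_{t/(2k)}$ has degree at most $k$, then $w(u)\leq1+t/2\leq t$, which gives~\eqref{eq:tauup}.
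\end{proof}

Thus any sparsest null basis has $(\tau_c(t)+o(1))n$ vectors with more than $t$ nonzeros, whp. In view of~\eqref{eq:nz}, we define
\[
 \sigma(c)=\sum_{t=0}^\infty\tau_c(t).
\]

\begin{lem}\label{lem:finite}
Let $c\neq e$, and let $t_1\geq0$ be an integer with $A-F(t_1)\leq(1-AB)/2$. Then
\[
 c\,\sigma(c)\leq\frac{2(1+t_1)}{1-AB}<\infty.
\]
\end{lem}
\begin{proof}
Put $\nu_t=A-F(t)\in(0,1]$ and $I_k=\sum_{t<k}\nu_t=c\,\EE[\min(X,k);X<\infty]$. The children with finite $Y_i$ are independent of those with infinite $Y_i$. Therefore
\[
 I_k\leq A\bigl(1+c\,\EE[\min(Y,k);Y<\infty]\bigr)=A+AB\sum_{t<k}(e^{\nu_t}-1)\leq1+AB\,I_k+\sum_{t<k}\nu_t^2.
\]
The last sum is at most $t_1+\frac12(1-AB)I_k$, so $I_k\leq2(1+t_1)/(1-AB)$. Finally, \eqref{eq:flux} gives $c\tau(t)\leq\Psi(F(t))\leq\nu_t$.
\end{proof}

\section{Finding a sparsest null basis when $c\neq e$}\label{sec:off}

Local convergence says nothing about the last $o(n)$ vectors of a basis. In this section we control all of them. We count a family of subtrees in Subsection~\ref{ssec:skel}, apply the count to the vectors $b_u$ in Subsection~\ref{ssec:bu} and to the core in Subsection~\ref{ssec:core}, and give the algorithm in Subsection~\ref{ssec:alg}.

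Fix $c\neq e$. As $AB<1$, some $x_0>0$ satisfies $A(e^{Bx_0}-1)<x_0$. Choose $\eta\in(0,c)$ and $\theta>1$ so that the increasing map
\begin{equation}\label{eq:gf}
 x\longmapsto\theta\Bigl[3\eta+(A+3\eta)\bigl(e^{\theta(\eta+(B+2\eta)x)}-1\bigr)\Bigr]
\end{equation}
sends $[0,x_0]$ into itself. Then choose an integer $T\geq1$ with $A-F(T)<\eta$ and $ce^{-F(T)}<B+\eta$.

\subsection{Skeletons}\label{ssec:skel}

In a rooted tree, call the vertices of even depth \emph{columns} and the others \emph{rows}. A \emph{skeleton} is a rooted subtree $H$ of $G$, not necessarily induced, with the following properties.
\begin{enumerate}[(S1)]
 \item Each row has at most one child. A row without a child has a neighbor in $V(H)$ other than its parent.
 \item If $r$ is a row with parent $s$, then $Y_{r\to s}>T$.
 \item If $s$ is a column, then $Y_{x\to s}\leq T$ for all $x\in N(s)-V(H)$. The root and at most one other column are exempt from this requirement.
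\end{enumerate}
A skeleton is \emph{small} if it has at most $\log^5n$ vertices. Its \emph{volume} is $\vol(H)=\sum_{v\in V(H)}(1+|N(v)|)$.

Fix an integer $L\geq4T$. A \emph{return walk} is a non-backtracking walk of length between $1$ and $L$ that uses no edge of $H$, has both ends in $V(H)$, and has its inner vertices outside $V(H)$. The two ends may coincide. A vertex of $H$ is \emph{dirty} if it is an end of a return walk, and \emph{clean} otherwise.

For a constant $M$, let $\mathcal E$ be the event that:
\begin{itemize}
 \item the maximum degree is at most $\log n$;
 \item $|Z_L|\leq M$, and at most $Mn$ ordered pairs of vertices are within distance $L$;
 \item the empirical distributions of $w$ and $m$, truncated at $T+1$, are within $\varepsilon_n$ of their limits.
\end{itemize}
If $\varepsilon_n\to0$ slowly enough, then $\liminf_n\PP(\mathcal E)\to1$ as $M\to\infty$.

\begin{lem}\label{lem:count}
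Uniformly for $k\leq\log^5n$, the expectation, restricted to $\mathcal E$, of the number of skeletons with $k$ vertices is $O(n\theta^{-k})$. For those with a dirty vertex it is $O(\theta^{-k})$, and for those with at least three dirty vertices it is $O(n^{-1/3}\theta^{-k})$. The implied constants depend on $c$, $L$, and $M$.
\end{lem}
\begin{proof}
Fix a rooted tree $H$ on $k$ of the $n$ vertices, in which each row has at most one child. Fix also the exempt non-root column, if any, and the intended set $J$ of dirty vertices, with $j=|J|$. By (S1), $J$ must contain the childless rows. The edges of $H$ are present with probability $(c/n)^{k-1}$. Condition on this and on $G'=G-V(H)$. Deleting $V(H)$ changes the truncated values at only $(\log n)^{O(1)}$ vertices when $\mathcal E$ holds. So we need only consider graphs $G'$ that satisfy the conditions of $\mathcal E$, with a slightly larger $\varepsilon_n\to0$.

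\emph{Clean vertices.} Let $h$ be clean. All its edges not in $H$ go to $G'$. For such an edge $hx$, the values $X_{x\to h}$ and $Y_{x\to h}$ agree, after truncation at $T+1$, with the values $w'(x)$ and $m'(x)$ of $w$ and $m$ in $G'$ (in this proof, primes refer to $G'$). Thus the set $N'$ of neighbors of $h$ in $G'$ must satisfy the applicable condition below. Each vertex of $G'$ belongs to $N'$ independently with probability $c/n$, and the stated probabilities follow, uniformly in $G'$, by Poisson approximation.
\begin{enumerate}[(a)]
 \item If $h$ is a row, then $w'>T$ on $N'$, by (S2). This has probability $e^{-F(T)}+o(1)\leq(B+\eta)/c$.
 \item If $h$ is a non-exempt column, then $m'\leq T$ on $N'$, by (S3). This has probability $\exp(-ce^{-F(T)})+o(1)\leq(A+\eta)/c$.
 \item If $h$ is a non-exempt column without children, then in addition $1+\sum_{x\in N'}m'(x)>T$, by (S2) at its parent. The two conditions together have probability at most $\PP(T<X<\infty)+o(1)\leq\eta/c$.
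\end{enumerate}

\emph{Dirty vertices.} Let $\mathcal D$ be the event that each vertex of $J$ has at most $\log n$ neighbors in $G'$ and is joined to a vertex of $J$ by a return walk. It is necessary for $J$ to be the dirty set and $\mathcal E$ to hold. Given $G'$, it depends only on the edges from $J$ to $J\cup V(G')$. Hence $\mathcal D$ and the conditions at the vertices outside $J$ are mutually independent.

A return walk between two given vertices requires one of three things: the edge between them, two distinct edges to vertices within distance $L$ in $G'$, or an edge to the set $Z_L$ of $G'$. Its probability is therefore at most $c/n+(c/n)^2Mn+(c/n)M=O(1/n)$. In particular, $\PP(\mathcal D\mid G')=O(1/n)$ if $j\in\{1,2\}$.

Let $j\geq3$, and order $J$. If $\mathcal D$ holds, then in this order or its reverse at least $j/2$ vertices have a return walk to themselves or to an earlier vertex. Expose the vertices in turn, revealing their edges to $G'$ and to earlier vertices. As long as the earlier vertices have at most $\log n$ neighbors in $G'$, the next vertex has such a walk with conditional probability at most $p=(\log n)^{O(1)}/n$. Since $\lceil j/2\rceil\geq3/2+j/8$, for large $n$ we get
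\[
 \PP(\mathcal D\mid G')\leq2^{j+1}p^{\lceil j/2\rceil}\leq n^{-4/3}(\eta/c)^j.
\]
In all cases $\PP(\mathcal D\mid G')\leq\rho_j(\eta/c)^j$, where $\rho_0=1$, $\rho_1=\rho_2=O(1/n)$, and $\rho_j=n^{-4/3}$ for $j\geq3$.

\emph{Summation.} Give weight $B+2\eta$ to each row with a child, $\eta$ to each childless row, $A+3\eta$ to each column with children, and $3\eta$ to each childless column. Let $W(H)$ be the product of the weights. At the cost of a constant factor, we may charge $\eta/c$ instead of $1$ to each of the at most two exempt columns. Summing over $J$ and the exempt column, the probability that $H$ is a skeleton and $\mathcal E$ holds is then $O\bigl((c/n)^{k-1}c^{-k}W(H)\bigr)$. There are at most $n^k/k!$ choices of $V(H)$. So the expectation is $O(nW_k)$, where $W_k$ is the sum of $W(H)/k!$ over the admissible rooted trees on $\{1,\ldots,k\}$.

Decomposing a tree at its root shows that $\sum_kW_k\theta^k$ is the limit of the iterates of~\eqref{eq:gf} starting from $0$. Hence $W_k\leq x_0\theta^{-k}$. Keeping the factor $\rho_j$ gives the other two bounds.
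\end{proof}

\begin{cor}\label{cor:skel}
For each fixed $L\geq4T$, the following hold.
\begin{enumerate}[(i)]
 \item Whp every small skeleton has volume $O(\log n)$ and at most two dirty vertices.
 \item There is a random $\ell=\OP$ such that every small skeleton with a dirty vertex lies in $Z_\ell$ and has volume at most $\ell$.
 \item For each $\varepsilon>0$ there is a $t$ such that, for large $n$ and with probability at least $1-\varepsilon$, the small skeletons of volume greater than $t$ have total volume at most $\varepsilon n$.
\end{enumerate}
\end{cor}
\begin{proof}
The expected number of rooted subtrees of $G$ with $k$ vertices is at most $n(ec)^k/c$. Given that one is present, its volume is stochastically at most $3k+2\operatorname{Bin}(kn,c/n)$. So it is at least $v$ with probability at most $\exp(-v+3k+ce^2k)$. By Lemma~\ref{lem:count}, the expected number on $\mathcal E$ of small skeletons of volume at least $v$ is
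\[
 O\Bigl(n\sum_k\min\{\theta^{-k},C^ke^{-v}\}\Bigr)=O(ne^{-av}),
\]
where $C>1$ and $a>0$ depend only on $c$. Parts (i) and (iii) follow from this, Lemma~\ref{lem:count}, and Markov's inequality, since $M$ is arbitrary.

In the same way, the largest number of vertices of a small skeleton with a dirty vertex is $\OP$. The union of such a skeleton, on $k$ vertices, and a return walk contains a cycle. Hence the skeleton and its neighbors lie in $Z_{k+L+1}$. Part (ii) follows because $|Z_\ell|=\OP$ for each fixed $\ell$.
\end{proof}

\subsection{The number of nonzeros of $b_u$}\label{ssec:bu}

We use the following \emph{growth rule} to extend a rooted tree. While some column $s$ has a neighbor $r\in K$ outside the tree with $\phi(r)\neq s$ and $m(r)>T$, attach $r$ as a child of $s$ and $\phi(r)$ as the child of $r$.

\begin{lem}\label{lem:beta}
\begin{enumerate}[(i)]
 \item Whp $\max_{s\in S}\beta(s)=O(\log n)$.
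 \item For each fixed $\ell$, $\max_{s\in S\cap Z_\ell}\beta(s)=\OP$.
 \item $\frac1n\sum_{u\in U}w(u)\to\sigma(c)$ in probability.
\end{enumerate}
\end{lem}
\begin{proof}
For $s\in S$, let $H_s$ be obtained from the single vertex $s$ by the growth rule. All rows lie in $K$ and, by Lemma~\ref{lem:phi}(iii), all columns lie in $S$. A new vertex $\phi(r)$ is thus not a row. It is not an earlier non-root column because $\phi$ is injective, and it is not the root because $\beta$ decreases down the tree. So $H_s$ is a tree. It is a skeleton, and it has at most $2\beta(s)$ vertices.

Assume Corollary~\ref{cor:skel}(i) and the degree bound. We claim that, if $H_s$ is small, then
\begin{equation}\label{eq:betavol}
 \beta(s)\leq2T\vol(H_s).
\end{equation}
Expand the definition of $\beta(s)$, replacing each term $m(r)>T$ by the definition of $\beta(\phi(r))$, and so on. Each expanded occurrence of a vertex $s'$ corresponds to a different path from $s$ to $s'$. This path stays in $V(H_s)$, because the growth rule has stopped. The occurrence contributes at most $1+T|N(s')|$. As at most two vertices are dirty, the subgraph induced by $V(H_s)$ has at most one edge outside $H_s$. So it contains at most two paths from $s$ to $s'$, which proves~\eqref{eq:betavol}.

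Suppose that $\beta(s)>\log^2n$ for some $s\in S$, and choose such an $s$ with $\beta(s)$ least. Then $m(r)=\beta(\phi(r))\leq\log^2n$ for all $r\in N^*(s)$, so $\beta(s)\leq1+\log^3n$. Thus $H_s$ is small and~\eqref{eq:betavol} gives $\beta(s)=O(\log n)$, a contradiction. Hence every $H_s$ is small, and (i) follows.

For (ii), take $L\geq\max\{4T,3\ell\}$ and $s\in S\cap Z_\ell$. Consider a cycle of length at most $\ell$ within distance $\ell$ of $s$. If it meets $H_s$, it contains a return walk. Otherwise, take the last vertex of $H_s$ on a shortest path from $s$ to the cycle; going from it to the cycle, around it, and back is a return walk. So $H_s$ has a dirty vertex, and Corollary~\ref{cor:skel}(ii) and~\eqref{eq:betavol} apply.

For (iii), recall from the proof of Lemma~\ref{lem:flux} that $|\{u\in U:w(u)=t\}|/n\to\tau(t-1)-\tau(t)$ for each integer $t\geq1$, and that $\tau(t)\to0$. By~\eqref{eq:betavol} and Corollary~\ref{cor:skel}(iii), large values of $w$ make an arbitrarily small contribution to the sum. The limit is therefore $\sum_{t\geq1}t(\tau(t-1)-\tau(t))=\sigma(c)$.
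\end{proof}

Call $u\in U$ \emph{exceptional} if some null vector that is nonzero at $u$ has fewer than $w(u)$ nonzeros. If $u$ is not exceptional, then $w(u)\leq\|b_u\|_0\leq\|b_u\|_1\leq w(u)$. In that case $b_u$ is a $\{-1,0,1\}$-vector, and it is sparsest among the null vectors that are nonzero at $u$.

\begin{lem}\label{lem:exc}
The number of exceptional vertices and the largest value of $w$ on them are both $\OP$.
\end{lem}
\begin{proof}
Let $u\in U$ and $z\in\N(G)$ satisfy $z(u)\neq0$ and $\|z\|_0<w(u)$. Grow a tree $H$ from $u$ as follows. While some column $s$ has a neighbor $r$ outside the tree with $Y_{r\to s}>T$, attach $r$ to $s$, choose $s'\in(N(r)-s)\cap\supp z$, and attach $s'$ to $r$ unless $s'$ is already in the tree. All columns lie in $\supp z$, so $s'$ exists. The result is a skeleton in which no column needs exemption from (S3). By Lemma~\ref{lem:beta}(i) and the degree bound, whp all skeletons obtained in this way are small.

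Suppose that $H$ has no dirty vertex. Then $H$ is induced and every row has a child. If the row $r$ has parent $s$ and child $s'$, then $Y_{r\to s}\leq X_{s'\to r}$. Induction from the leaves gives
\begin{equation}\label{eq:wu}
 w(u)\leq\sum_{s\text{ column}}\Bigl(1+\sum_{x\in N(s)-V(H)}Y_{x\to s}\Bigr).
\end{equation}
Each $Y_{x\to s}$ here is at most $T$. So Lemma~\ref{lem:walks} gives $Y_{x\to s}$ walks of length at most $2T$ that begin with $sx$ and end in $\supp z$. None of these walks returns to $H$. No two of them, over all $s$ and $x$, have the same end: deleting their common final segment and joining the rest would give a return walk of length at most $4T$. Hence the right side of~\eqref{eq:wu} is at most $\|z\|_0$, a contradiction.

Thus $H$ has a dirty vertex. By Corollary~\ref{cor:skel}(ii), all exceptional vertices lie in $Z_\ell$ for some $\ell=\OP$. The lemma follows from Lemma~\ref{lem:beta}(ii) and the bound on $|Z_\ell|$.
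\end{proof}

\subsection{The vectors coming from the core}\label{ssec:core}

Let $\N^\circ$ be the space of null vectors that vanish on $U$. Then $\N(G)=\N^\circ\oplus\operatorname{span}\{b_u:u\in U\}$.

\begin{lem}\label{lem:core}
The space $\N^\circ$ is spanned by vectors whose total number of nonzeros is $\OP$.
\end{lem}
\begin{proof}
Run leaf removal, and let $R$ be the set of vertices deleted as the neighbor of a leaf. At each stage, all deleted neighbors of a remaining vertex lie in $R$. By induction, $X_{x\to r}<\infty$ whenever the leaf $x$ is deleted with its neighbor $r$. Hence $R\subseteq K$, and every vertex outside $R$ and the core lies in $P$.

The core is disjoint from $K$. Otherwise, let $v$ be a core vertex with $m(v)$ finite and least. If $r\in R\cap N(v)$, then $Y_{r\to v}<\infty$, so $X_{r\to v}=\infty$ by Lemma~\ref{lem:phi}(ii). Thus $\phi(v)$ lies in the core. It has a second neighbor in the core, with a smaller value of $m$, a contradiction. It follows that the core is also disjoint from $P$.

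Let $s_1,r_1,\ldots,s_k,r_k$ be a special cycle in which the $s_i$ have degree two in the core. Each $r_i$ is outside $K$, and each neighbor of an $s_i$ off the cycle lies in $K$. Suppose $k>j=\lceil\log^2n\rceil$, and apply the growth rule to the path $s_1,r_1,\ldots,s_j$, rooted at $s_1$. The added rows lie in $K$ and the added columns are distinct vertices of $S$. So the result is a skeleton, with $s_1$ and $s_j$ exempt. By Lemma~\ref{lem:beta}(i), it has $O(\log^4n)$ vertices. Its volume is at least $j$, contrary to Corollary~\ref{cor:skel}(i).

So whp $k\leq j$ for all special cycles. Applying the rule to the whole path $s_1,r_1,\ldots,s_k,r_k$ now gives a small skeleton in which $r_k$ is dirty. By Corollary~\ref{cor:skel}(ii), the longest special cycle has length $\OP$. Hence there are $\OP$ special cycles, and whp they are pairwise disjoint. The cycle vectors are then independent, and by Theorem~\ref{thm:GKSS} they span the null space of the core.

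Extend each cycle vector $\zeta$ by zeros. Then $\Adj\zeta$ is supported in $K$, so
\[
 \hat\zeta=\zeta-\sum_{r\in K}(\Adj\zeta)(r)\,b_{\phi(r)}
\]
belongs to $\N^\circ$ and agrees with $\zeta$ on the core. Each $\phi(r)$ with a nonzero coefficient lies in $S$ and within distance two of the cycle. By Lemma~\ref{lem:beta}(ii), the vectors $\hat\zeta$ have $\OP$ nonzeros in total.

Finally, let $z\in\N^\circ$. As $z$ vanishes on $R$, its restriction to the core is a null vector of the core. After subtracting a combination of the vectors $\hat\zeta$, we may assume that $z$ vanishes on the core. Then $z$ is supported in $P$, and $z=0$ by Theorem~\ref{thm:b}.
\end{proof}

\subsection{The algorithm}\label{ssec:alg}

Graphs are given by adjacency lists, and operations on words of $O(\log n)$ bits take unit time.

\begin{thm}\label{thm:off}
Fix $c>0$ with $c\neq e$, and let $G=G(n,c/n)$.
\begin{enumerate}[(i)]
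 \item $\nz(G)=\sum_{u\in U}w(u)+\OP$, and $\nz(G)/n\to\sigma(c)<\infty$ in probability.
 \item Whp every vector of every sparsest null basis has $O(\log n)$ nonzeros.
 \item In some sparsest null basis, all but $\OP$ of the vectors are $\{-1,0,1\}$-vectors.
 \item For each function $\omega(n)\to\infty$, there is an algorithm that whp finds a sparsest null basis of $G$ in time $O(n\omega(n))$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\mathcal G_\ell$ be the event that $\N^\circ\subseteq\N_\ell(G)$ and $w(u)\leq\ell$ for all exceptional $u$. By Lemmas~\ref{lem:exc} and~\ref{lem:core}, $\liminf_n\PP(\mathcal G_\ell)\to1$ as $\ell\to\infty$. Assume $\mathcal G_\ell$, and let $t\geq\ell$. If $z\in\N(G)$ has at most $t$ nonzeros, then $w(u)\leq t$ for all $u\in U\cap\supp z$, and $z-\sum_uz(u)b_u\in\N^\circ$. Therefore
\begin{equation}\label{eq:Nt}
 \N_t(G)=\N^\circ\oplus\operatorname{span}\{b_u:u\in U,\ w(u)\leq t\}\qquad(t\geq\ell).
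\end{equation}
So $d-d_t=|\{u\in U:w(u)>t\}|$ for $t\geq\ell$. For $t<\ell$, the two sides differ by at most $\dim\N^\circ+|Z_{4\ell}|$, by Corollary~\ref{cor:circuit}. Now (i) and (ii) follow from~\eqref{eq:nz} and Lemmas~\ref{lem:finite} and~\ref{lem:beta}.

Consider a list consisting of the vectors $b_u$, $u\in U$, and, up to scaling, the circuits with at most $\ell$ nonzeros supported in $Z_{4\ell}$. By~\eqref{eq:Nt} and Corollary~\ref{cor:circuit}, each $\N_t(G)$ is spanned by the members of the list with at most $t$ nonzeros. So scanning the list in order of increasing number of nonzeros, and keeping each vector that is independent of those already kept, gives a sparsest null basis. If $u\in U-Z_{4\ell}$, then $b_u$ is the only member that is nonzero at $u$. It is therefore kept, and it has no effect on the other decisions. For fixed $\ell$, only $\OP$ members remain. With Lemma~\ref{lem:exc}, this proves (iii).

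It remains to bound the running time, first for fixed $\ell$. Compute the values in~\eqref{eq:rec} that are at most $n$ in increasing order, as in Knuth's generalization of Dijkstra's algorithm~\cite{Knu}. A minimum is settled when its first term is, and a sum is placed in the bucket for its value when its last term is settled. This takes time $O(n+\sum_v|N(v)|^2)$, which has expectation $O(n)$. A vertex $u$ lies in $U$ if and only if $w(u)<\infty$ and $u\neq\phi(r)$ for all $r\in N(u)$. So, by Lemma~\ref{lem:beta}(i), whp the computed values determine $U$ and everything needed in~\eqref{eq:b}. Unwinding~\eqref{eq:b} gives $b_u$ in time $O(w(u))$, and these times sum to $O(n)$ whp.

Breadth-first searches of bounded depth find $Z_{4\ell}$ in expected time $O(n)$. Listing the circuits in $Z_{4\ell}$ by exhaustive search and scanning the $\OP$ remaining members takes time $o(n)$ whp, since each $b_u$ has $\|b_u\|_1=O(\log n)$. Thus, for each fixed $\ell$, the total time is at most $n\omega(n)$ whp. The same is then true if $\ell=\ell(n)\to\infty$ slowly enough, and for this choice $\mathcal G_\ell$ holds whp.
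\end{proof}

\begin{rmk}
Parts (ii) and (iii) are best possible. Whp $G$ has a component that is a path on an odd number $\Omega(\log n)$ of vertices, and the null vectors of such a path use every second vertex. Also, with probability bounded away from zero, some component is a hexagon with one pendant vertex. Its null space is spanned by a vector with nonzero entries $1,1,-1,-2$, so $G$ then has no $\{-1,0,1\}$-null basis.
\end{rmk}

\section{The transition at $c=e$}\label{sec:crit}

We now extract the growth of $Q$ from~\eqref{eq:flux}. The idea is that, when $F$ is close to $1$ and varies slowly in $\log t$, the term $\Phi_F$ is close to $\frac{\pi^2}{12}(dF/d\log t)^2$ and $\tau$ is of lower order. This suggests that $\log Q(x)$ is close to
\[
 \Lambda(x)=\frac{\pi}{\sqrt{12}}\int_0^x\frac{dy}{\sqrt{\Psi(y)}}.
\]
We estimate $\Lambda$ in Subsection~\ref{ssec:est} and prove the approximation in Subsection~\ref{ssec:comp}, by comparing $F$ with smooth functions. Throughout, $c$ lies in a small neighborhood of $e$ (possibly $c=e$), $\delta=c/e-1$, and implied constants are uniform in $c$. The notation $f\asymp g$ means that $f=O(g)$ and $g=O(f)$.

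\subsection{The functions $\Psi$, $\Delta$, and $\Lambda$}\label{ssec:est}

\begin{lem}\label{lem:est}
Write $\nu=A-x$.
\begin{enumerate}[(i)]
 \item For $0\leq x<A$, we have $q(x)\asymp|\delta|+\nu^2$, $\Psi(x)\asymp\nu(|\delta|+\nu^2)$, and $\Delta(x)\asymp\nu\Psi(x)$.
 \item If $c=e$ and $\nu\to0$, then $\Delta(x)\sim\nu^4/(24e)$ and $\Lambda(x)\sim\pi\sqrt{2/\nu}$.
 \item $\Lambda(A)\sim\alpha|\delta|^{-1/4}$ as $\delta\uparrow0$, and $\Lambda(A)\sim(\alpha/\sqrt2)\delta^{-1/4}$ as $\delta\downarrow0$.
\end{enumerate}
\end{lem}
\begin{proof}
We have
\begin{equation}\label{eq:q}
 q(x)=1-AB+\int_x^Ace^{-y}(1-y)\,dy.
\end{equation}
By~\eqref{eq:AB}, this is $\asymp|\delta|+(1-A)\nu+\nu^2\asymp|\delta|+\nu^2$. Integration gives the estimate for $\Psi$. Next, $c\exp(-ce^{-x})-x=x(e^{g(x)}-1)$, where
\[
 g(x)=\log(c/x)-ce^{-x}=\int_x^A\frac{q(y)}{y}\,dy.
\]
As $\Psi(x)\leq g(x)\leq\Psi(x)/x$, the integrand defining $\Delta$ is $\asymp\Psi$ on $[1/2,A)$. This gives the estimate for $\Delta$ when $x\geq1/2$. For $x<1/2$, both sides are $\asymp1$.

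If $c=e$, then $A=1$ and~\eqref{eq:q} gives $q(x)\sim\nu^2/2$. So $g(x)\sim\Psi(x)\sim\nu^3/6$, and (ii) follows by integration.

For (iii), put $\nu=\sqrt{6|\delta|}\,\xi$. For fixed $\xi>0$, \eqref{eq:AB} and~\eqref{eq:q} give
\[
 \frac{\Psi(A-\nu)}{\sqrt6\,|\delta|^{3/2}}\longrightarrow
 \begin{cases}\xi(1+\xi^2)&\text{as }\delta\uparrow0,\\ \xi(1+\xi)(2+\xi)&\text{as }\delta\downarrow0.\end{cases}
\]
By (i), the left side is at least a constant multiple of $\xi+\xi^3$ for all $\nu\leq A$. Dominated convergence yields $\Lambda(A)\sim\pi(24|\delta|)^{-1/4}I_\pm$, with the sign of $\delta$, where
\[
 I_-=\int_0^\infty\frac{d\xi}{\sqrt{\xi(1+\xi^2)}}=\frac{\Gamma(1/4)^2}{2\sqrt\pi},\qquad
 I_+=\int_1^\infty\frac{dy}{\sqrt{y(y^2-1)}}=\frac{\Gamma(1/4)^2}{2\sqrt{2\pi}}.\qedhere
\]
\end{proof}

\subsection{Bounding $Q$ from both sides}\label{ssec:comp}

\begin{lem}\label{lem:Q}
For each $\gamma>0$ there is a constant $C$ such that, for all $c$ sufficiently close to $e$ and all $x=A-\nu\in(0,A)$:
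\begin{enumerate}[(i)]
 \item $\log Q(x)\leq(1+\gamma)\Lambda(x)+C\log(2/\nu)$;
 \item $\log Q(x)\geq(1-\gamma)\Lambda(x)-C$, provided that $\nu\geq|\delta|^{3/4}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\kappa_*=\sqrt{12}/\pi$, and fix $\kappa\neq\kappa_*$ with $|\kappa_*/\kappa-1|\leq\gamma$. We shall choose $\varepsilon>0$, then $\nu_0>0$, and then the neighborhood of $e$, each small enough in terms of the earlier choices.

\emph{The comparison functions.} Let
\[
 v(x)=\min\bigl\{\kappa\sqrt{\Psi(x)},\ \varepsilon(A-x)\bigr\}.
\]
Define $p(u)=0$ for $u\leq0$ and $p'(u)=v(p(u))$ for $u>0$. Then $p$ is continuous and increases to $A$ without reaching it. By Lemma~\ref{lem:est}(i), $q(x)/\Psi(x)=O(1/(A-x))$. Hence
\begin{equation}\label{eq:slow}
 \log(A-p(u)),\quad\log\Psi(p(u)),\quad\log v(p(u))\quad\text{are $O(\varepsilon)$-Lipschitz functions of $u$.}
\end{equation}

Let $f(t)=p(\log t+u_*)$ for some constant $u_*$. Let $Q_f$ be its inverse on $(0,A)$, and define $\Phi_f$ as in~\eqref{eq:flux}, with $f$ and $Q_f$ in place of $F$ and $Q$. With $u=\log t+u_*$, the substitution $x=p(u-a)$, $y=p(u-b)$ gives
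\[
 \Phi_f(t)=\iint_{0<b<a<u}ce^{-p(u-b)}\,p'(u-a)\,p'(u-b)\,\mathbf 1\{e^{-a}+e^{-b}>1\}\,da\,db.
\]
The region $\{0<b<a,\ e^{-a}+e^{-b}>1\}$ has area $\frac12\int_0^\infty-\log(1-e^{-a})\,da=\pi^2/12$. On it $b<\log2$, and its width decays exponentially in $a$. By~\eqref{eq:slow}, $p'(u-a)p'(u-b)=v(f(t))^2e^{O(\varepsilon a)}$. If $f(t)\geq A-\nu_0$, then $u\geq\varepsilon^{-1}\log(A/\nu_0)$ is large, and $ce^{-p(u-b)}=Be^{O(\nu_0)}$ is close to $1$. So $\Phi_f(t)/v(f(t))^2$ is as close as we wish to $\pi^2/12=\kappa_*^{-2}$.

Furthermore, if $|\delta|^{3/4}\leq A-x\leq\nu_0$, then $\Psi(x)/(A-x)^2=O(|\delta|^{1/4}+\nu_0)$, so $v(x)=\kappa\sqrt{\Psi(x)}$. We conclude that, for some $\rho>0$ depending only on $\kappa$,
\begin{align}
 \Phi_f(t)&\leq(1-\rho)\Psi(f(t))&&\text{if }\kappa<\kappa_*\text{ and }A-f(t)\leq\nu_0,\label{eq:sub}\\
 \Phi_f(t)&>\Psi(f(t))&&\text{if }\kappa>\kappa_*\text{ and }|\delta|^{3/4}\leq A-f(t)\leq\nu_0.\label{eq:super}
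\end{align}

\emph{Proof of (i).} Take $\kappa<\kappa_*$. For fixed $t$, $F(t)$ is continuous in $c$, since it depends on finitely many generations of the tree. Also, $A$ is continuous at $e$. Hence there is a $t_*\geq2$ with $F(t_*)>A-\nu_0$ for all $c$ near $e$. Let $f(t)=p(\log(t/t_*))$. We claim that $F\geq f$ everywhere.

This is clear on $(0,t_*]$. Suppose that $F(t)\leq f(t)$ for some $t\geq t_*$. By right-continuity there is a least such $t$, and it exceeds $t_*$. As $F$ is nondecreasing and $f$ is continuous, $F(t)=f(t)$. Call this value $x=A-\nu$, so that $\nu<\nu_0$. We have $F\geq f$ on $(0,t]$, hence $Q\leq Q_f$ on $(0,x)$. By~\eqref{eq:sub},
\[
 \Phi_F(t)\leq\Phi_f(t)\leq(1-\rho)\Psi(x).
\]
Now apply~\eqref{eq:tauup} with $k=1/\nu$. By Lemma~\ref{lem:est}(i) and~\eqref{eq:slow},
\[
 \tau(t)\leq\Delta\bigl(f(\nu t/2)\bigr)+O(\nu^4)=O\bigl((2/\nu)^{O(\varepsilon)}\,\nu\,\Psi(x)\bigr)=O\bigl(\sqrt\nu\,\Psi(x)\bigr).
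\]
For small $\nu_0$, this gives $c\tau(t)+\Phi_F(t)<\Psi(x)$, contrary to~\eqref{eq:flux}. The claim follows. Therefore, for all $x=A-\nu\in(0,A)$,
\[
 \log Q(x)\leq\log t_*+\int_0^x\frac{dy}{v(y)}\leq\log t_*+\frac{\kappa_*}{\kappa}\Lambda(x)+\frac1\varepsilon\log\frac A\nu.
\]

\emph{Proof of (ii).} Take $\kappa>\kappa_*$, and choose $u_*$ so that $f(1)=A-\nu_0$. We claim that $F(t)<f(t)$ for all $t\geq1$ with $A-f(t)\geq|\delta|^{3/4}$. Otherwise, let $t$ be the least counterexample. Since $F$ vanishes below $1$, we have $F\leq f$ on $(0,t)$. Hence $Q\geq Q_f$ on $(0,f(t))$. As $F(t)\geq f(t)$, \eqref{eq:super} gives
\[
 \Phi_F(t)\geq\Phi_f(t)>\Psi(f(t))\geq\Psi(F(t)).
\]
This contradicts~\eqref{eq:flux}, because $\tau\geq0$. So, for $|\delta|^{3/4}\leq\nu\leq\nu_0$,
\[
 \log Q(x)\geq\log Q_f(x)=\frac{\kappa_*}{\kappa}\bigl(\Lambda(x)-\Lambda(A-\nu_0)\bigr).
\]
By Lemma~\ref{lem:est}(i), $\Lambda(A-\nu_0)=O(\nu_0^{-1/2})$. This proves (ii) for $\nu\leq\nu_0$, and also for $\nu>\nu_0$ since $Q\geq1$.
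\end{proof}

\subsection{Main result}

Recall that $\tau_c(t)$ is the limit in probability of $1/n$ times the number of vectors with more than $t$ nonzeros in a sparsest null basis of $G(n,c/n)$.

\begin{thm}\label{thm:main}
For each fixed $c>0$, $\nz(G(n,c/n))/n$ converges in probability to $\sigma(c)\in(0,\infty]$, and $\sigma(c)=\infty$ if and only if $c=e$. At $c=e$,
\[
 \tau_e(t)\sim\frac{2}{3e}\Bigl(\frac{\pi}{\log t}\Bigr)^{8}\qquad(t\to\infty).
\]
Moreover, with $\alpha=\sqrt\pi\,\Gamma(1/4)^2/(2\cdot24^{1/4})$,
\[
 \lim_{c\uparrow e}\,(1-c/e)^{1/4}\log\sigma(c)=\alpha,\qquad
 \lim_{c\downarrow e}\,(c/e-1)^{1/4}\log\sigma(c)=\frac{\alpha}{\sqrt2}.
\]
\end{thm}
\begin{proof}
We have $\sigma(c)\geq\tau_c(0)>0$. For $c\neq e$, convergence and finiteness are Theorem~\ref{thm:off}(i).

Let $c=e$. Lemmas~\ref{lem:est}(ii) and~\ref{lem:Q} give $\log Q(1-\nu)\sim\pi\sqrt{2/\nu}$ as $\nu\to0$. Inverting,
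\[
 1-F(t)\sim\frac{2\pi^2}{\log^2t},\qquad\text{and so}\qquad
 \Delta(F(t))\sim\frac{(2\pi^2)^4}{24e\log^8t}=\frac{2}{3e}\Bigl(\frac\pi{\log t}\Bigr)^8.
\]
By Lemma~\ref{lem:flux}, $\tau_e(t)\geq\Delta(F(t))$. The matching upper bound is~\eqref{eq:tauup} with $k=\log^3t$, because $\log(t/(2k))\sim\log t$ and $\PP(\Po(e)>k)=O(k^{-4})$. In particular, $\sigma(e)=\infty$. By~\eqref{eq:nz} and Lemma~\ref{lem:flux}, $\nz(G)/n$ is whp at least any fixed partial sum of $\sigma(e)$, less $o(1)$. So it tends to infinity in probability.

Finally, let $c\to e$ with $c\neq e$. Apply Lemma~\ref{lem:finite} with $t_1=Q(A-(1-AB)/2)$. By~\eqref{eq:AB} and Lemma~\ref{lem:Q}(i),
\[
 \log\sigma(c)\leq(1+\gamma)\Lambda(A)+O\bigl(\log(1/|\delta|)\bigr).
\]
For the lower bound, let $x=A-|\delta|^{3/4}$. Each integer $t$ with $0\leq t<Q(x)$ has $\tau(t)\geq\Delta(F(t))\geq\Delta(x)$, so $\sigma(c)\geq Q(x)\Delta(x)$. By Lemma~\ref{lem:est}(i), $\Delta(x)\asymp|\delta|^{5/2}$ and $\Lambda(A)-\Lambda(x)=O(|\delta|^{-1/8})$. Hence Lemma~\ref{lem:Q}(ii) gives
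\[
 \log\sigma(c)\geq(1-\gamma)\Lambda(A)-O(|\delta|^{-1/8}).
\]
As $\gamma>0$ is arbitrary, both limits follow from Lemma~\ref{lem:est}(iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAGK} S.~Akbari, A.~Alipour, E.~Ghorbani, and G.~B. Khosrovshahi. $\{-1,0,1\}$-basis for the null space of a forest. \emph{Linear Algebra Appl.}, 414:506--511, 2006.

\bibitem{AC} A.~Auffinger and D.~Cable. Pemantle's min-plus binary tree. arXiv:1709.07849.

\bibitem{BG} M.~Bauer and O.~Golinelli. Exactly solvable model with two conductor-insulator transitions driven by impurities. \emph{Phys. Rev. Lett.}, 86:2621--2624, 2001.

\bibitem{BLS} C.~Bordenave, M.~Lelarge, and J.~Salez. The rank of diluted random graphs. \emph{Ann. Probab.}, 39:1097--1121, 2011.

\bibitem{CDDS} X.~Chen, B.~Derrida, T.~Duquesne, and Z.~Shi. The distance on the slightly supercritical random series-parallel graph. \emph{Adv. in Appl. Probab.}

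\bibitem{CP} T.~F. Coleman and A.~Pothen. The null space problem I. Complexity. \emph{SIAM J. Algebraic Discrete Methods}, 7:527--537, 1986.

\bibitem{CS} S.~Coste and J.~Salez. Emergence of extended states at zero in the spectrum of sparse random graphs. arXiv:1809.07587.

\bibitem{GKSS} M.~Glasgow, M.~Kwan, A.~Sah, and M.~Sawhney. The exact rank of sparse random graphs. arXiv:2303.05435.

\bibitem{GN} L.-A. Gottlieb and T.~Neylon. Matrix sparsification and the sparse null space problem. \emph{Algorithmica}, 76:426--444, 2016.

\bibitem{GS} W.~G\"otze and L.~Sj\"ogren. Logarithmic decay laws in glassy systems. \emph{J. Phys.: Condens. Matter}, 1, 1989.

\bibitem{vdH} R.~van der Hofstad. \emph{Random Graphs and Complex Networks}, volume~2. Cambridge University Press, 2024.

\bibitem{JLR} S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem{JMPS} D.~A. Jaume, G.~Molina, A.~Pastine, and M.~D. Safe. A $\{-1,0,1\}$- and sparsest basis for the null space of a forest in optimal time. \emph{Linear Algebra Appl.}, 549:53--66, 2018.

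\bibitem{KS} R.~M. Karp and M.~Sipser. Maximum matchings in sparse random graphs. In \emph{Proc. 22nd IEEE Symposium on Foundations of Computer Science}, pages 364--375, 1981.

\bibitem{Knu} D.~E. Knuth. A generalization of Dijkstra's algorithm. \emph{Inform. Process. Lett.}, 6:1--5, 1977.

\bibitem{MS} A.~Montanari and G.~Semerjian. On the dynamics of the glass transition on Bethe lattices. arXiv:cond-mat/0509366.

\bibitem{SS} J.~W. Sander and T.~Sander. On simply structured bases of tree kernels. \emph{AKCE Int. J. Graphs Comb.}, 2:45--56, 2005.

\bibitem{Sem} G.~Semerjian. On the freezing of variables in random constraint satisfaction problems. arXiv:0705.2147.

\end{thebibliography}

\end{document}
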